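\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pv}[2]{\Vert #1\Vert_{p,#2}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\title{Convergence of Regularized Actor-Critic Iterates\\ for All Square-Summable Power-Law Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a projected two-timescale actor-critic algorithm for regularized MDPs with a real analytic objective converges almost surely to a single stationary point. This holds for all stepsizes of order $t^{-\alpha_\omega}$ and $t^{-\alpha}$ with $1/2<\alpha_\omega<\alpha\le 1$, for general regularizers and general state and action spaces, and for arbitrarily degenerate stationary sets. The critic is linear, and its features may be arbitrary if the actor uses an eligibility trace. Earlier results of this kind require $\alpha>2/3$, even for plain stochastic gradient ascent. We also show that the values converge at rate $o(t^{-1/2})$ when $\alpha$ is close to $1/2$; the best earlier rate valid for all analytic objectives was $t^{-1/3}$. The main tool is a new dissipation inequality for gradient flows with H\"older forcing.
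\end{abstract}

\section{Introduction}

Regularized Markov decision processes (reg-MDPs) \cite{geist} provide a common framework for many reinforcement learning methods. Suttle, Yang, Zhang and Liu \cite{suttle} studied a projected two-timescale actor-critic algorithm for finite entropy-regularized MDPs, and their Theorem 5.1 asserts that the actor converges almost surely (a.s.) to a stationary point. The proof identifies the mean actor update with the policy gradient and applies the Kushner--Clark lemma \cite{kushner}. That lemma gives convergence to a \emph{set}, with no rate. When the stationary points form a continuum, as is common for neural policies, it does not show that the policy settles down.

Much has been proved about actor-critic methods since then. For general policy classes there are finite-time bounds on first-order \cite{wu} and second-order \cite{mu} stationarity, but these do not imply convergence of the iterates. Rates for the optimality gap are known under additional structure, such as tabular policies \cite{labbi,hamza,singh}, or mirror descent with a realizable critic and exact expectations \cite{zorba}.

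For degenerate objectives, convergence of iterates is usually derived from the \L ojasiewicz inequality \cite{loj}. With persistent noise and stepsizes $t^{-\alpha}$, this was done by Tadi\'c \cite{tadic} for $\alpha>3/4$ and by Dereich and Kassing \cite{dk1} for $\alpha>2/3$; see \cite{qiu} for a proximal method in the latter range. The continuous-time analog of the threshold $2/3$ is optimal if one only knows that the dynamics have a \L ojasiewicz Lyapunov function \cite{dk2}. For \L ojasiewicz exponent $\vartheta\in[1/2,1)$, the best known rate for the values of plain stochastic gradient is about $t^{-1/(4\vartheta-1)}$ \cite{fatkhullin,weissmann}, which degrades to $t^{-1/3}$ as $\vartheta\to1$.

As far as we know, the remaining square-summable range $1/2<\alpha\le2/3$ has been open for general analytic objectives, even without a critic or a constraint. We settle it, for the actor-critic algorithm and for stochastic gradient ascent, and improve the worst-case rate to $o(t^{-1/2})$. Compared with \cite{suttle}, we allow general regularizers and general spaces and need no irreducibility. In exchange, we assume an analytic objective, a semialgebraic constraint set and power-law stepsizes. Section 2 fixes the setting and section 3 gives the algorithm. Section 4 treats the critic, and section 5 contains the main theorem. The deterministic results that replace the Kushner--Clark lemma are proved in the appendix.

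\section{Regularized Markov Decision Processes}

\subsection{Markov Decision Processes}

Let $\mathcal S$ and $\mathcal A$ be standard Borel spaces, possibly finite. Let $P(ds'|s,a)$ be a transition kernel, $r$ a bounded reward, $\gamma\in[0,1)$ a discount factor and $\xi$ an initial distribution. A policy $\pi(a|s)$ is a density with respect to a fixed probability measure $da$ on $\mathcal A$. Write $\nu_\pi^{(j)}$ for the law of the state-action pair after $j$ transitions under $\pi$, starting from $\xi$. The occupancy measure of $\pi$ is
\[
\nu_\pi=(1-\gamma)\sum_{j\ge0}\gamma^j\nu_\pi^{(j)}.
\]

\subsection{Regularized MDPs}

A regularizer is a real function $\Omega$ of a density on $\mathcal A$. We do not need it to be convex. As in \cite{geist}, the regularized action-value function $q_\pi$ is the fixed point of the contraction
\[
[T_\pi q](s,a)=r(s,a)+\gamma\int P(ds'|s,a)\Big[\int\pi(a'|s')q(s',a')\,da'-\Omega(\pi(\cdot|s'))\Big].
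\]
For policies $\pi_\theta$ with $\theta\in U\subset\R^l$, we abbreviate $q_\theta=q_{\pi_\theta}$, $\nu_\theta=\nu_{\pi_\theta}$ and $\Omega_\theta(s)=\Omega(\pi_\theta(\cdot|s))$. Under Assumption \ref{as:reg} below, the objective and its gradient are
\[
J(\theta)=E_{\nu_\theta}[r-\Omega_\theta],\qquad
\nabla J(\theta)=E_{\nu_\theta}[q_\theta\nabla\log\pi_\theta-\nabla\Omega_\theta].
\]
The second formula is the regularized policy gradient theorem \cite{geist}, obtained by differentiating the Bellman equation. A point $\theta\in U$ is \emph{stationary} if $\ip{\nabla J(\theta)}{y-\theta}\le0$ for all $y\in U$.

\section{Actor-Critic Algorithm for Regularized MDPs}

The algorithm follows one trajectory with restarts, as in \cite{konda,suttle}. Fix $\theta_1\in U$ and $\omega_1\in\R^K$, and draw $s_1\sim\xi$ and $a_1\sim\pi_{\theta_1}(\cdot|s_1)$. At step $t$, draw an independent coin $\chi_t\in\{0,1\}$ with mean $\gamma$. Draw $s_{t+1}$ from $P(\cdot|s_t,a_t)$ if $\chi_t=1$ and from $\xi$ otherwise, and then draw $a_{t+1}\sim\pi_{\theta_t}(\cdot|s_{t+1})$.

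The critic is $q_\omega=\phi^T\omega$ for a bounded feature map $\phi$, and $\phi_t=\phi(s_t,a_t)$. With $\Gamma$ the Euclidean projection onto $U$, the updates are
\begin{equation}\label{alg}
\omega_{t+1}=\omega_t+\beta_{\omega,t}\,\delta_t\phi_t,\qquad
\theta_{t+1}=\Gamma(\theta_t+\beta_{\theta,t}\,\psi_t),
\end{equation}
where
\begin{align*}
\delta_t&=r(s_t,a_t)+\chi_t\big[\phi_{t+1}^T\omega_t-\Omega_{\theta_t}(s_{t+1})\big]-\phi_t^T\omega_t,\\
\psi_t&=(\phi_t^T\omega_t)\,g_t-G_{\theta_t}(s_t,a_t)+\lambda\,\delta_tz_t,\\
g_t&=\nabla\log\pi_{\theta_t}(a_t|s_t),\qquad z_t=g_t+\chi_{t-1}z_{t-1},\qquad z_1=g_1.
\end{align*}
Here $\lambda\in\{0,1\}$, and $G_\theta(s,a)$ is any function whose mean under $\pi_\theta(\cdot|s)$ is $\nabla\Omega_\theta(s)$.

For negative entropy, $\lambda=0$ and $G_\theta=(1+\log\pi_\theta)\nabla\log\pi_\theta$ give the actor of \cite{suttle}. The critic is the one in their section 4, with the factor $\gamma$ replaced by $\chi_t$ so that it does not bootstrap across a restart. The option $\lambda=1$ adds an eligibility trace to the actor, an idea of Kimura and Kobayashi \cite{kimura}.

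\begin{assumption}\label{as:reg}
On a neighborhood of $U$, the functions $\log\pi_\theta(a|s)$ and $\Omega_\theta(s)$ are differentiable in $\theta$. They, their gradients, and $G_\theta(s,a)$ are bounded and Lipschitz in $\theta$, uniformly in $(s,a)$.
\end{assumption}

\begin{assumption}\label{as:an}
The set $U$ is compact, convex and semialgebraic, and $J$ is real analytic on a neighborhood of $U$.
\end{assumption}

\begin{assumption}\label{as:step}
The stepsizes are $\beta_{\omega,t}=c_\omega t^{-\alpha_\omega}$ and $\beta_{\theta,t}=c_\theta t^{-\alpha}$, with $c_\omega,c_\theta>0$ and $1/2<\alpha_\omega<\alpha\le1$.
\end{assumption}

In a finite MDP, $J$ is analytic whenever $\pi_\theta$ is positive and analytic in $\theta$ and $\Omega$ is analytic inside the simplex. This covers softmax networks of any depth with analytic activations, together with entropy, Kullback--Leibler, Tsallis or quadratic regularizers. Some such hypothesis is needed, since the gradient flow of a $C^\infty$ function may fail to converge \cite{absil}. Assumption \ref{as:step} admits every pair of power laws satisfying the stepsize conditions of \cite{suttle}. We write
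\[
\tau_t=\sum_{i<t}\beta_{\theta,i},\qquad \kappa_t=\beta_{\theta,t}/\beta_{\omega,t}.
\]
The letter $C$ denotes finite constants that may change from line to line.

\section{Policy Evaluation for General Regularizers}

We need to control the critic while the policy moves. Let $E_\theta$ denote expectation for the stationary sampling process with $(\theta,\omega)$ frozen. Under $E_\theta$, the pair $(s_t,a_t)$ has law $\nu_\theta$.

\begin{assumption}\label{as:feat}
For some $\theta^\circ\in U$, the components of $\phi$ are linearly independent in $L^2(\nu_{\theta^\circ})$.
\end{assumption}

Define
\[
A(\theta)=E_\theta[\phi_t(\phi_t-\chi_t\phi_{t+1})^T],\qquad
\omega(\theta)=A(\theta)^{-1}E_\theta[(r(s_t,a_t)-\chi_t\Omega_\theta(s_{t+1}))\phi_t].
\]
Then $E_\theta[\delta_t\phi_t]=-A(\theta)(\omega-\omega(\theta))$, and $q_{\omega(\theta)}$ solves the projected Bellman equation in $L^2(\nu_\theta)$. Stationarity and telescoping give
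\[
E_\theta[\delta_tz_t]=E_\theta\Big[g_0\sum_{j\ge0}\chi_0\cdots\chi_{j-1}\delta_j\Big]=E_{\nu_\theta}[(q_\theta-q_\omega)\nabla\log\pi_\theta].
\]
The mean actor direction is therefore
\begin{equation}\label{mean}
\bar\psi(\theta,\omega)=\nabla J(\theta)+(1-\lambda)E_{\nu_\theta}[(q_\omega-q_\theta)\nabla\log\pi_\theta].
\end{equation}
We denote the tracking error and the two sampling errors by
\[
\Delta_t=\omega_t-\omega(\theta_t),\qquad
\zeta^\omega_t=\delta_t\phi_t+A(\theta_t)\Delta_t,\qquad
\zeta_t^\theta=\psi_t-\bar\psi(\theta_t,\omega_t).
\]

\begin{theorem}\label{th:critic}
Under Assumptions \ref{as:reg}--\ref{as:step} and \ref{as:feat}, the symmetric part of $A(\theta)$ is uniformly positive definite on $U$, and $A(\cdot)$ and $\omega(\cdot)$ are Lipschitz. For each $\varepsilon\in(0,\alpha-\alpha_\omega)$ there is a.s.\ a finite $C$ such that
\begin{align}
|\omega_t|+|\psi_t|&\le Ct^\varepsilon,\label{c1}\\
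\Big|\sum_{i=m}^{t-1}\zeta_i\Big|&\le Cm^\varepsilon\sqrt{t-m}\qquad\text{for } m<t\le2m \text{ and } \zeta\in\{\zeta^\omega,\zeta^\theta\},\label{c2}\\
|\Delta_t|&\le Ct^{2\varepsilon-\alpha_\omega/2}+C\max\{|\theta_i-\theta_t|:\ \tau_t-1\le\tau_i\le\tau_t\}.\label{c3}
\end{align}
\end{theorem}

The proof is in Appendix A.1.

\section{Policy Improvement for General Regularizers}

The last assumption makes the mean actor direction a gradient once the critic has equilibrated.

\begin{assumption}\label{as:comp}
Either $\lambda=1$, or $E_{\nu_\theta}[(q_{\omega(\theta)}-q_\theta)\nabla\log\pi_\theta]=0$ for all $\theta\in U$.
\end{assumption}

The second alternative is the identity $h=\nabla J$ used in \cite[section 5]{suttle}. It holds, for example, if each $q_\theta$ lies in the span of the features. The first alternative asks nothing of the features. In both cases \eqref{mean} becomes
\begin{equation}\label{mean2}
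\bar\psi(\theta,\omega)=\nabla J(\theta)+B(\theta)(\omega-\omega(\theta)),\qquad
B(\theta)=(1-\lambda)E_{\nu_\theta}[\nabla\log\pi_\theta\,\phi^T].
\end{equation}

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:reg}--\ref{as:step}, \ref{as:feat} and \ref{as:comp} hold. Almost surely, $\theta_t$ converges to a single stationary point $\theta_\infty$, and $\omega_t\to\omega(\theta_\infty)$. Moreover, there is $\rho>0$, depending only on $J$ and $U$, such that a.s., for every $\varepsilon>0$,
\begin{equation}\label{rates}
|J(\theta_t)-J(\theta_\infty)|=O\big(t^{-\alpha+\varepsilon}+\tau_t^{-1-\rho}\big),\qquad
|\theta_t-\theta_\infty|^2=O\big(t^{1-2\alpha+\varepsilon}+\tau_t^{-\rho}\big).
\end{equation}
In particular, if $\alpha\le(1+\rho)/(2+\rho)$, then $|J(\theta_t)-J(\theta_\infty)|=o(t^{-1/2})$.
\end{theorem}

The idea is as follows. A gradient flow that changes the objective by $e$ in time $\tau$ moves at most $\sqrt{\tau e}$. Between steps $t$ and $2t$ we have $\tau\approx t^{1-\alpha}$, and the usual descent lemma charges the noise $e\approx\sum\beta_{\theta,i}^2\approx t^{1-2\alpha}$. The product is small only if $\alpha>2/3$. Theorem \ref{th:diss} shows that for analytic objectives the noise costs only $t^{-\alpha+\varepsilon}$, which suffices when $\alpha>1/2$.

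We write $N_U(x)$ for the outward normal cone of $U$ at $x$. The $p$-variation of a path $x$ on an interval $I$ is
\[
\pv{x}{I}=\sup\Big(\sum_i|x(u_{i+1})-x(u_i)|^p\Big)^{1/p},
\]
where the supremum is over partitions of $I$.

\begin{proof}
We check the hypothesis of Theorem \ref{th:conv} for $F=-J$, on a sample path where Theorem \ref{th:critic} holds for all admissible rational $\varepsilon$. Fix such an $\varepsilon$ with $8\varepsilon<\alpha-\alpha_\omega$. Put $H=1/2+\varepsilon$ and choose $p\in(1/H,2)$.

\emph{Interpolation.} We have $\theta_{t+1}=\theta_t+\beta_{\theta,t}(\psi_t-n_t)$ with $n_t\in N_U(\theta_{t+1})$ and $|n_t|\le|\psi_t|$. On the first half of $[\tau_t,\tau_{t+1}]$, let $x$ move linearly from $\theta_t$ to $\theta_{t+1}$ and set $n=0$. On the second half, set $x=\theta_{t+1}$ and $n=2n_t$. Define $w$ by $\dot x=\nabla J(x)-n+\dot w$. Then $n\in N_U(x)$ and $|\dot w|\le Ct^\varepsilon$. By \eqref{c1} and \eqref{mean2},
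\begin{equation}\label{winc}
w(\tau_{t+1})-w(\tau_t)=\beta_{\theta,t}\zeta^\theta_t+\beta_{\theta,t}B(\theta_t)\Delta_t+O(t^\varepsilon\beta_{\theta,t}^2).
\end{equation}
Define the nonincreasing quantities
\[
R(T)=\sup_{T\le u\le u'\le u+1}|x(u')-x(u)|,\qquad
\eta_m=m^{3\varepsilon}\big(m^{-\alpha/2}+\kappa_m^{1/2}R(\tau_m-1)\big).
\]
Consider first a grid interval $I=[\tau_m,\tau_t]$ with $m$ large. Since $|I|\ge\beta_{\theta,m}$, we have $|I|^{1/2}\le Cm^\varepsilon|I|^H$.

\emph{Sampling errors.} Apply \eqref{c2} and Abel summation on each range $[2^jm,2^{j+1}m)$, and sum over $j$. For both error sequences this gives
\begin{equation}\label{wsum}
\Big|\sum_{i=m}^{t-1}\beta_{\theta,i}\zeta_i\Big|\le Cm^{\varepsilon-\alpha/2}|I|^{1/2}\le C\eta_m|I|^H.
\end{equation}
The sum of the remainders in \eqref{winc} satisfies the same bound. Indeed, by Cauchy--Schwarz it is at most $C|I|^{1/2}(\sum_{i\ge m}i^{2\varepsilon}\beta_{\theta,i}^3)^{1/2}$, and $\sum_i i^{2\varepsilon}\beta_{\theta,i}^2<\infty$.

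\emph{Critic error.} We eliminate the fast variable, as in the linear theory of \cite{kt}. Let $Z_t=\sum_{i<t}\beta_{\theta,i}A(\theta_i)\Delta_i$ and $\Delta^*=\sup_{i\ge m}|\Delta_i|$. Clearly $|Z_t-Z_m|\le C|I|\Delta^*$. The critic update also gives
\[
Z_t-Z_m=\sum_{i=m}^{t-1}\beta_{\theta,i}\zeta_i^\omega-\sum_{i=m}^{t-1}\kappa_i(\omega_{i+1}-\omega_i).
\]
By Abel summation, the last sum has norm at most
\[
\kappa_m\max_{m\le i\le t}|\omega_i-\omega_m|\le\kappa_m(2\Delta^*+C\pv{x}{I}).
\]
Use the first estimate if $|I|\le\kappa_m$ and the second otherwise. In either case $\Delta^*$ contributes at most $C(\kappa_m|I|)^{1/2}\Delta^*$. With \eqref{c3} and \eqref{wsum}, we obtain
\begin{equation}\label{Z}
|Z_t-Z_m|\le C\eta_m|I|^H+C\kappa_m\pv{x}{I}.
\end{equation}
This holds on all grid subintervals, and $|I|^{Hp}$ and $\pv{x}{I}^p$ are superadditive. Hence the right side of \eqref{Z} also bounds the $p$-variation of $(Z_i)_{m\le i\le t}$.

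The critic term in \eqref{winc} sums to $\sum_i(BA^{-1})(\theta_i)(Z_{i+1}-Z_i)$, and $BA^{-1}$ is bounded and Lipschitz. If $\pv{x}{I}\le1$, Young's inequality (R1) of Appendix A.2 bounds this sum by a constant times the right side of \eqref{Z}.

\emph{Conclusion.} Now let $I=[u,u']\subset[T,2T]$ satisfy $\pv{x}{I}\le1$, and define $m$ by $\tau_m\le T<\tau_{m+1}$. Split $I$ into a grid interval and at most two fragments of steps. A fragment of step $t\ge m$ changes $w$ by at most $Ct^\varepsilon\beta_{\theta,t}^{1-H}|I|^H\le C\eta_m|I|^H$. Therefore
\[
|w(u')-w(u)|\le C\eta_m|I|^H+C\kappa_m\pv{x}{I}.
\]
For large $T$ we have $T\le Cm$ and $\tau_m-1\ge T/2$, so
\[
\eta_m^2T^{2H-1}\le Cm^{8\varepsilon}\big(m^{-\alpha}+\kappa_mR(T/2)^2\big)\le C\big(T^{-\sigma}+T^{-\varepsilon_0}R(T/2)^2\big).
\]
Here $\varepsilon_0=\alpha-\alpha_\omega-8\varepsilon>0$. If $\alpha<1$, then $T\le Cm^{1-\alpha}$ and we take $\sigma=(\alpha-8\varepsilon)/(1-\alpha)>1$. If $\alpha=1$, then $T\le C\log m$ and any $\sigma$ is allowed.

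Theorem \ref{th:conv} now gives convergence of $\theta_t=x(\tau_t)$ to a stationary point. It also gives \eqref{rates}, because $\varepsilon$ can be arbitrarily small. Finally, $\Delta_t\to0$ by \eqref{c3}.
\end{proof}

The proof uses probability only through Theorem \ref{th:critic}. Deleting the critic terms gives a deterministic statement.

\begin{corollary}\label{cor}
Let $J$ be any function and $U$ any set satisfying Assumption \ref{as:an}, and let $1/2<\alpha\le1$. Suppose that
\[
\theta_{t+1}=\Gamma\big(\theta_t+c_\theta t^{-\alpha}(\nabla J(\theta_t)+\zeta_t)\big),
\]
where $(\zeta_t)$ satisfies \eqref{c2} for every $\varepsilon>0$. Then $\theta_t$ converges to a stationary point and \eqref{rates} holds.
\end{corollary}

By Burkholder's inequality and the Borel--Cantelli lemma, the noise condition holds a.s.\ for martingale differences bounded in every $L^q$. Taking $U$ to be a large ball covers every bounded trajectory of unconstrained stochastic gradient ascent on an analytic function.

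The exponents in Corollary \ref{cor} cannot be improved in general. For $J(x,y)=-y^2/2$ with independent standard Gaussian errors and $\alpha<1$, the Gaussian variables $y_t$ and $x_t-x_\infty$ have variances of order $t^{-\alpha}$ and $t^{1-2\alpha}$. For $\alpha\le1/2$, the coordinate $x_t$ does not converge. For $J(x)=-x^{2k}$ without noise, the value decays like $\tau_t^{-1-1/(k-1)}$, so $\rho$ must depend on $J$.

When all stationary points are optimal, as under gradient domination, \eqref{rates} bounds the optimality gap of the last iterate. It does so with one transition per step and without momentum or averaging.

\section{Conclusion}

For analytic objectives, the regularized actor-critic iterates converge to one point throughout the square-summable range of two-timescale power-law stepsizes. Near the lower end of that range, the values converge at the noise level $t^{-\alpha+\varepsilon}$. Several questions remain. The constants come from compactness and are not explicit, and we have not identified $\rho$ in terms of the \L ojasiewicz exponent. We do not treat irregular stepsizes. We also make no claim for $\lambda=0$ when Assumption \ref{as:comp} fails, since the mean update then need not be a gradient.

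\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{th:critic}}

\begin{proof}
Let $\mathcal F_t$ be the history up to and including $(s_t,a_t)$, before $\chi_t$ is drawn.

\emph{Positivity.} Put $A_t=\phi_t(\phi_t-\chi_t\phi_{t+1})^T$. For $v\in\R^K$ and $y_t=v^T\phi_t$,
\begin{equation}\label{pos}
v^TA_tv\ge\tfrac12(1-\chi_t)y_t^2+\tfrac12(y_t^2-y_{t+1}^2).
\end{equation}
Assumption \ref{as:reg} gives $c_0>0$ with $\pi_\theta\ge c_0\pi_{\theta^\circ}$ for all $\theta\in U$. By Assumption \ref{as:feat}, for large $j_0$ the measure
\[
\underline\nu=(1-\gamma)\sum_{j\le j_0}\gamma^jc_0^{j+1}\nu_{\theta^\circ}^{(j)}
\]
makes $\int\phi\phi^Td\underline\nu$ positive definite. Every $\nu_\theta$ dominates $\underline\nu$. So does the law of $(s_i,a_i)$ given $\mathcal F_t$ when $i>t+j_0$, as one sees by splitting according to the last restart.

Taking $E_\theta$ in \eqref{pos} proves uniform positivity of $A(\theta)$. Summing \eqref{pos} shows that, for a large fixed integer $L$,
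\begin{equation}\label{block}
E\Big[\sum_{i=t}^{t+L-1}v^TA_iv\,\Big|\,\mathcal F_t\Big]\ge|v|^2\qquad\text{for all }v\text{ and }t.
\end{equation}
The total variation distance between $\nu_\theta^{(j)}$ and $\nu_{\theta'}^{(j)}$ is at most $C(j+1)|\theta-\theta'|$, and the same holds from any initial state. Thus $\nu_\theta$, $q_\theta$, $A$, $B$ and $\omega(\cdot)$ are Lipschitz in $\theta$.

\emph{Moments.} With $\beta=\beta_{\omega,t}$, we have
\[
\omega_{t+L}-\omega_t=-\beta\sum_{i=t}^{t+L-1}A_i\omega_t+O(\beta+\beta^2|\omega_t|).
\]
Let $W_t=1+|\omega_t|^2$ and let $q\ge1$ be an integer. Taylor's formula and \eqref{block} give, for large $t$,
\[
E[W_{t+L}^q|\mathcal F_t]\le W_t^q-2q\beta W_t^{q-1}(|\omega_t|^2-C|\omega_t|)+C_q\beta^2W_t^q\le(1-\beta)W_t^q+C'_q\beta.
\]
Hence $\omega_t$ is bounded in every $L^q$. The same is true of $z_t$, because the time since the last restart has geometric tails, and therefore of $\psi_t$ and $\zeta_t$. The Borel--Cantelli lemma gives \eqref{c1}.

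\emph{Sums of errors.} We compare with a frozen process, as in \cite{wu}. Let $m$ be large, $m\le i<2m$, $k=\lceil\log^2m\rceil$ and
\[
Y=(1+|\omega_{i-k}|)(k+|z_{i-k}|).
\]
During steps $i-k,\dots,i$, both parameters move by at most $Ck\beta_{\omega,m}Y$. Freeze them at time $i-k$. Given $\mathcal F_{i-k}$, this changes the law of the samples in these steps by at most $Ck^2\beta_{\omega,m}Y$ in total variation. On a given sample path, it changes $\zeta_i$ by at most $Ck^2\beta_{\omega,m}Y^2$. Both versions of $\zeta_i$ are bounded by $CY$.

The frozen process can be coupled to its stationary version from the first restart on. So the frozen $\zeta_i$ has conditional mean $O(\gamma^kY)$. Since $Y$ has $L^q$ norms $O(k)$, we get
\[
\Vert E[\zeta_i|\mathcal F_{i-k}]\Vert_{L^q}\le C_qk^4\beta_{\omega,m}.
\]
The variables $\zeta_i-E[\zeta_i|\mathcal F_{i-k}]$ are martingale differences along each residue class modulo $k+1$. Burkholder's inequality and $\beta_{\omega,m}\sqrt m\le C$ now yield
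\[
\Big\Vert\sum_{i=m}^{t-1}\zeta_i\Big\Vert_{L^q}\le C_qk^4\sqrt{t-m}\qquad(m<t\le2m).
\]
For large $q$, Markov's inequality and a union bound over $(m,t)$ allow us to apply the Borel--Cantelli lemma. This proves \eqref{c2}.

\emph{Tracking.} Let $m=t-\lceil t^{\alpha_\omega+\varepsilon}\rceil$. For large $t$ we have $m\ge t/2$ and $\tau_t-\tau_m\le1$. For $m\le i\le t$, put $S_i=\sum_{j=m}^{i-1}\beta_{\omega,j}\zeta_j^\omega$. By \eqref{c2} and Abel summation, $|S_i|\le Ct^{2\varepsilon-\alpha_\omega/2}$. The vectors $y_i=\omega_i-\omega(\theta_t)-S_i$ satisfy
\[
y_{i+1}=(I-\beta_{\omega,i}A(\theta_i))y_i+\beta_{\omega,i}A(\theta_i)\big(\omega(\theta_i)-\omega(\theta_t)-S_i\big).
\]
For large $i$, the first matrix has norm at most $1-c\beta_{\omega,i}$, with $c>0$. Hence
\[
|y_t|\le e^{-c't^\varepsilon}|y_m|+C\max_{m\le i\le t}\big(|\theta_i-\theta_t|+|S_i|\big)
\]
for some $c'>0$. Together with \eqref{c1}, this proves \eqref{c3}.
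\end{proof}

\subsection{Results from Analysis and Tame Geometry}

The rest of the appendix is deterministic. \emph{Definable} means globally subanalytic, that is, definable in the o-minimal structure $\R_{\rm an}$. An analytic function restricted to a compact semialgebraic subset of its domain is definable, and definability is preserved by first-order formulas. We use the following published results.

\begin{enumerate}
\item[(R1)] \emph{Young's inequality} \cite{young}. For $1\le p<2$ and Lipschitz paths $x,y$ on $I=[u,u']$,
\[
\Big|\int_I\ip{y}{dx}-\ip{y(u)}{x(u')-x(u)}\Big|\le C_p\pv{y}{I}\pv{x}{I}.
\]
The same holds for sums $\sum_i\ip{y_i}{x_{i+1}-x_i}$ over finite sequences.

\item[(R2)] \emph{Finiteness principle} \cite{fs}. Assign a nonempty compact convex set $\mathcal K(x)\subset\R^l$ to each point of a metric space. Suppose every subset of at most $2^l$ points admits a $\Lambda$-Lipschitz selection of $\mathcal K$. Then the whole space admits a $C_l\Lambda$-Lipschitz selection, where $C_l$ depends only on $l$.

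\item[(R3)] \emph{Basic o-minimal geometry} \cite{vdm}. We use definable choice, the monotonicity theorem, dimension theory and finite decomposition into $C^1$ cells. A bounded cell of dimension $j\ge1$ has the form $\Psi(D)$, where $D\subset\R^j$ is bounded, open and definable, and $\Psi$ is a definable $C^1$ map whose inverse is a coordinate projection. By Puiseux expansion, a bounded definable function $y$ of one variable satisfies $hy'(h)=O(|h|^d)$ as $h\to0$, for some $d>0$.

\item[(R4)] \emph{Preparation} \cite{vds}. Let $f:\R^k\times\R\to\R$ be definable. Then $\R^{k+1}$ is a finite union of definable sets on each of which $|f(\mu,y)|$ is within a factor $2$ of $a(\mu)|y-c(\mu)|^e$. Here $a\ge0$ and $c$ are definable, and $e$ is a constant.

\item[(R5)] \emph{Hausdorff limits} \cite{vdd,ls}. Consider a definable family of uniformly bounded compact sets of dimension less than $j$. Every Hausdorff limit of a sequence of its members is definable and has dimension less than $j$.
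\end{enumerate}

\subsection{Lipschitz Test Fields}

Let $U\subset\R^l$ be compact, convex and semialgebraic, and let $F$ be analytic near $U$. Call $V:U\to\R^l$ a \emph{tangent field} if $V(x)\perp N_U(x)$ for all $x$. The velocity of a differentiable curve in $U$, defined on an open interval, is orthogonal to the normal cone at each of its points.

The fields constructed here are of the kind studied in the theory of Lipschitz stratifications \cite{mostowski,parusinski,hy}. We derive the versions we need from (R2), starting with a standard consequence of preparation.

\begin{lemma}\label{lem:log}
Let $f_\mu:\R^j\to\R^k$ be a definable family. There are a constant $C$ and a definable family of nonempty closed sets $\Sigma_\mu$ of dimension less than $j$ such that, outside $\Sigma_\mu$, the map $f_\mu$ is $C^1$ and
\[
|Df_\mu(y)|\le C|f_\mu(y)|/\dist(y,\Sigma_\mu).
\]
\end{lemma}

\begin{proof}
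Consider one component $f$ and one variable, treating the other variables as parameters. Cut the line at $0$, at the centers in (R4), and at finitely many further definably chosen points. We can arrange that each remaining interval lies in one set of (R4), and that $f$ is $C^1$ there with monotone derivative of constant sign.

If $y$ is at distance $d>0$ from the cuts, (R4) gives $|f|\le C|f(y)|$ on $[y-d/2,y+d/2]$. On one half of this interval $|f'|\ge|f'(y)|$, so $d|f'(y)|\le C|f(y)|$. Let $\Sigma_\mu$ be the closure of the union of all cuts and of the set where $f_\mu$ is not $C^1$.
\end{proof}

For $\mu=(x_0,\ell,M)\in U\times(0,\infty)^2$, define the rescalings
\[
U_\mu=(U-x_0)/\ell,\qquad F_\mu(x)=\big(F(x_0+\ell x)-F(x_0)\big)/M.
\]
They form a definable family, but their derivatives are not uniformly bounded.

\begin{lemma}\label{lem:lift}
Let $(\mu_n)$ be any sequence and $Q\subset\R^{l+1}$ a compact box. After passing to a subsequence, $Q$ is a finite union of pieces with the following properties.

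Each piece is a point or a set $\Psi(D)$, where $D$ is open and $\Psi$ is a $C^1$ map whose inverse is a coordinate projection. For each $X=\Psi(y)$ and each partial derivative $(v,v_0)=\partial_k\Psi(y)\in\R^l\times\R$, there are $\Lambda<\infty$ and, for all large $n$, $\Lambda$-Lipschitz tangent fields $V_n$ on $U_{\mu_n}$ such that
\begin{equation}\label{lift}
\big|\big(V_n(x),\ip{\nabla F_{\mu_n}(x)}{V_n(x)}\big)-(v,v_0)\big|\le\Lambda\big|(x,F_{\mu_n}(x))-X\big|\qquad(x\in U_{\mu_n}).
\end{equation}
\end{lemma}

\begin{proof}
Fix a bounded cell $\Psi(D)$ of dimension $j\ge1$ and an index $k\le j$. For $y\in D$ and a tuple $(x_i)$ of $2^l$ points of $U_\mu$, define its \emph{cost} as the infimum of those $\Lambda\ge0$ for which there are vectors $V_i\perp N_{U_\mu}(x_i)$ with
\begin{equation}\label{tuple}
\begin{aligned}
|V_i-V_{i'}|&\le\Lambda|x_i-x_{i'}|,\\
\big|\big(V_i,\ip{\nabla F_\mu(x_i)}{V_i}\big)-\partial_k\Psi(y)\big|&\le\Lambda\big|(x_i,F_\mu(x_i))-\Psi(y)\big|
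\end{aligned}
\end{equation}
for all $i,i'$. The cost is $\infty$ if no such $\Lambda$ exists. Let $\Lambda^*(\mu,y)\in[0,\infty]$ be the supremum of the costs. By definable choice, there is a tuple $x_i(\mu,L,y)$, definable in $(\mu,L,y)$ for $L>0$, whose cost is at least $\min\{\Lambda^*(\mu,y)/2,L\}$.

Apply Lemma \ref{lem:log} in the variable $y$ to each of the maps
\[
x_i,\qquad x_i-x_{i'},\qquad (x_i,F_\mu(x_i))-\Psi,
\]
extended by zero outside $D$. Let $\Sigma_{\mu,L}\subset\overline D$ consist of $\partial D$ and all the resulting exceptional points in $D$. For $y\in D\setminus\Sigma_{\mu,L}$, the velocities $V_i=\partial_kx_i$ of the chosen tuple are orthogonal to the normal cones. They satisfy \eqref{tuple} with $\Lambda=C/\dist(y,\Sigma_{\mu,L})$. Hence
\begin{equation}\label{cost}
\min\{\Lambda^*(\mu,y)/2,L\}\le C/\dist(y,\Sigma_{\mu,L}).
\end{equation}

Take $(\mu,L)=(\mu_n,n)$ and pass to a subsequence along which $\Sigma_{\mu_n,n}$ has a Hausdorff limit $\Sigma$. By (R5), $\Sigma$ is definable of dimension less than $j$. For $y\in D\setminus\Sigma$, the right side of \eqref{cost} stays bounded, so $\Lambda^*(\mu_n,y)<\Lambda$ for some finite $\Lambda$ and all large $n$. At each $x$, the vectors orthogonal to the normal cone that satisfy \eqref{lift} form a nonempty compact convex set. Now (R2) gives $V_n$, after enlarging $\Lambda$.

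Decompose $Q$ into cells and do this for every cell and every $k$. The part removed from each cell is definable and of smaller dimension. Decompose it into cells and repeat. The process ends after finitely many steps.
\end{proof}

\begin{lemma}\label{lem:level}
For each $c\in\R$ there are $d\in(0,1/2)$, $h_0\in(0,1)$ and $C$ with the following property. For $0<|h|\le h_0$ there is a $C$-Lipschitz tangent field $V_h$ on $U$ with
\[
|V_h|\le C|h|^d,\qquad|\ip{\nabla F}{V_h}-h|\le C|F-c-h|.
\]
\end{lemma}

\begin{proof}
For $h\in\R$, $\Lambda>0$ and a tuple of $2^l$ points of $U$, define the cost as the infimum of $\max_i|V_i|$ over vectors $V_i\perp N_U(x_i)$ satisfying
\begin{equation}\label{tuple2}
|V_i-V_{i'}|\le\Lambda|x_i-x_{i'}|,\qquad|\ip{\nabla F(x_i)}{V_i}-h|\le\Lambda|F(x_i)-c-h|.
\end{equation}
Let $m(\Lambda,h)\in[0,\infty]$ be the supremum of the costs. Choose definably a tuple $x_i(\Lambda,h)$ of cost at least $\min\{m(\Lambda,h)/2,1\}$.

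Apply Lemma \ref{lem:log} in the variable $h$ to $x_i$, to $x_i-x_{i'}$ and to $F(x_i)-c-h$. Its constant $C_0$ does not depend on $\Lambda$. Now fix $\Lambda=C_0$. The exceptional set is finite, so every small $h\ne0$ is at distance at least $|h|$ from it. Therefore $V_i=h\,\partial_hx_i$ satisfies \eqref{tuple2}. By (R3) these vectors are $O(|h|^d)$, where we may take $d<1/2$. Thus $m(C_0,h)=O(|h|^d)$, and (R2) gives $V_h$.
\end{proof}

Call $x$ stationary for $F$ if $-\nabla F(x)\in N_U(x)$. At such a point $\ip{\nabla F}{V_h}=0$, so $F(x)\ne c+h$ for $0<|h|\le h_0$. The stationary values therefore have no accumulation point, and there are finitely many of them.

\subsection{A Dissipation Inequality}

Fix exponents $1/2<1/p<H\le1$. A \emph{forced path} is a pair of locally Lipschitz maps $x,w$, with $x$ taking values in $U$, such that
\[
\dot x\in-\nabla F(x)-N_U(x)+\dot w\qquad\text{almost everywhere}.
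\]
For a Lipschitz tangent field $V$, the normal term drops out when we test the equation:
\begin{equation}\label{test}
\int_I\ip{\nabla F(x)}{V(x)}\,du=\int_I\ip{V(x)}{dw}-\int_I\ip{V(x)}{dx}.
\end{equation}
For $I=[u,u']$, define
\[
\mathcal E(I)=F(x(u'))-F(x(u))+\frac{|x(u')-x(u)|^2}{2|I|}.
\]
Without forcing, $\mathcal E(I)\le0$.

\begin{lemma}\label{lem:var}
If $\mathcal E(I')\le K|I'|^{2H-1}$ for all $I'\subset I$, where $K\ge0$, then
\[
\pv{x}{I}^2\le C_{p,H}\,|I|\big(\osc_IF(x)+K|I|^{2H-1}\big).
\]
\end{lemma}

\begin{proof}
Let $W=|I|(\osc_IF(x)+K|I|^{2H-1})$. Divide $I$ into $2^j$ equal parts, and let $y_{j,i}$ be the increments of $x$ on them. Summing the hypothesis gives $\sum_i|y_{j,i}|^2\le2\cdot2^{j(1-2H)}W$. By H\"older's inequality,
\[
\Big(\sum_i|y_{j,i}|^p\Big)^{1/p}\le C\,2^{j(1/p-H)}W^{1/2}.
\]
The linear interpolants of $x$ at levels $j$ and $j-1$ differ by a sum of tents with disjoint supports. The $p$-variation of this difference is at most a constant times the left side. Sum over $j$, using $1/p<H$.
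\end{proof}

\begin{theorem}\label{th:diss}
There are $C,\kappa>0$, depending only on $F,U,p,H$, with the following property. Let $\eta\ge0$, and suppose a forced path on a compact interval $I$ satisfies
\begin{equation}\label{force}
|w(u')-w(u)|\le\eta|I'|^H+\kappa\pv{x}{I'}\qquad\text{for all }I'=[u,u']\subset I.
\end{equation}
Then $\mathcal E(I)\le C\eta^2|I|^{2H-1}$.
\end{theorem}

The proof rescales at a worst interval, in the manner of \cite{simon}. The limit is analyzed piece by piece, in the spirit of the stratified chain rules of \cite{bdls,ddkl}. Note that, by superadditivity, the right side of \eqref{force} also bounds $\pv{w}{I'}$.

\begin{proof}
\emph{Step 1: rescaling.} Suppose the claim fails with $C=n$ and $\kappa=1/n$ for every $n$. For the $n$th counterexample, put
\[
K_n=\sup_{I'\subset I}\mathcal E(I')/|I'|^{2H-1}>n\eta_n^2.
\]
This is finite because the path is Lipschitz. Choose $I_n=[u_n,u_n']$ with $\mathcal E(I_n)\ge K_n|I_n|^{2H-1}/2$, and set
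\[
M_n=K_n|I_n|^{2H-1}+\frac{|x(u_n')-x(u_n)|^2}{|I_n|},\qquad \ell_n=(M_n|I_n|)^{1/2},\qquad\mu_n=(x(u_n),\ell_n,M_n).
\]
Let $x_n(u)=(x(u_n+u|I_n|)-x(u_n))/\ell_n$, and rescale $w$ in the same way. Then $(x_n,w_n)$ is a forced path on $[0,1]$ for $F_{\mu_n}$ and $U_{\mu_n}$. Put $f_n=F_{\mu_n}(x_n)$, so that $x_n(0)=0$ and $f_n(0)=0$. The rescaling divides $\mathcal E$ by $M_n$. Hence
\begin{gather}
f_n(u')-f_n(u)+\frac{|x_n(u')-x_n(u)|^2}{2(u'-u)}\le(u'-u)^{2H-1}\qquad(u<u'),\label{b1}\\
f_n(1)+|x_n(1)|^2\ge\tfrac12,\qquad|x_n(1)|\le1.\label{b2}
\end{gather}
It follows that $-3/2\le f_n\le1$, that $|x_n|\le3$, and that the $x_n$ are uniformly $1/2$-H\"older. By Lemma \ref{lem:var}, $\pv{x_n}{[0,1]}\le C$. Therefore \eqref{force} gives
\begin{equation}\label{b3}
\pv{w_n}{[0,1]}\le n^{-1/2}+C/n\longrightarrow0.
\end{equation}

\emph{Step 2: the limit.} Pass to a subsequence for which Lemma \ref{lem:lift} holds with $Q=[-3,3]^{l+1}$, the $x_n$ converge uniformly, and $f_n(q)\to\hat f(q)$ at every rational $q\in[0,1]$. From now on, $x$ denotes the limit of the $x_n$.

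By \eqref{b1}, $\hat f(q')-\hat f(q)\le(q'-q)^{2H-1}$ for $q<q'$. Consequently $f(u)=\lim_{q\downarrow u}\hat f(q)$, taken over rationals $q>u$, exists for $u\in[0,1)$. The function $f$ is right-continuous, and
\begin{equation}\label{b4}
f(u')-f(u)\le(u'-u)^{2H-1}\ \ (u<u'),\qquad f(0)\le0,\qquad\hat f(1)\le\liminf_{u\uparrow1}f(u).
\end{equation}
Write $X=(x,f)$ and $X_n=(x_n,f_n)$.

\emph{Step 3: tangential derivatives.} Fix $u\in[0,1)$, and suppose that $X(u)=\Psi(y)$ lies in a piece of positive dimension. We claim that, for every $(v,v_0)$ in the range of $D\Psi(y)$,
\begin{equation}\label{deriv}
\ip{v}{x(u')-x(u)}+v_0(u'-u)=o(u'-u)\qquad\text{as }u'\downarrow u.
\end{equation}
By linearity we may take $(v,v_0)=\partial_k\Psi(y)$. Let $V_n$ and $\Lambda$ come from Lemma \ref{lem:lift}. Put
\[
\varpi(u')=\sup_{q\in\mathbb Q\cap(u,u']}|(x(q),\hat f(q))-X(u)|+(u'-u)^{2H-1},
\]
which tends to $0$ as $u'\downarrow u$.

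Take rationals $u<q<q'$. On $[q,q']$, inequality \eqref{b1} confines $f_n$ between $f_n(q')-(q'-q)^{2H-1}$ and $f_n(q)+(q'-q)^{2H-1}$. With Lemma \ref{lem:var}, this gives
\[
\limsup_n\sup_{[q,q']}|X_n-X(u)|\le C\varpi(q'),\qquad
\limsup_n\pv{x_n}{[q,q']}^2\le C\varpi(q')(q'-q).
\]
Apply \eqref{test} with $V_n$ on $[q,q']$ and let $n\to\infty$. The three terms behave as follows.
\begin{itemize}
\item By \eqref{lift}, the left side equals $v_0(q'-q)$ up to an error $C\Lambda\varpi(q')(q'-q)$.
\item The integral against $dw_n$ tends to zero, by (R1) and \eqref{b3}.
\item By (R1), the integral against $dx_n$ equals $\ip{V_n(x_n(q))}{x_n(q')-x_n(q)}$ up to an error $C\Lambda\pv{x_n}{[q,q']}^2$. Also $\limsup_n|V_n(x_n(q))-v|\le\Lambda\varpi(q)$ by \eqref{lift}.
\end{itemize}
We conclude that
\[
|\ip{v}{x(q')-x(q)}+v_0(q'-q)|\le C\Lambda\varpi(q')(q'-q)+C\Lambda\varpi(q).
\]
Letting $q\downarrow u$ proves \eqref{deriv} for rational $u'$, and continuity of $x$ extends it to all $u'$.

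\emph{Step 4: descent within a piece.} Let $u'\downarrow u$ along times at which $X(u')$ lies in one fixed piece containing $X(u)$. Write $\Delta u,\Delta x,\Delta f,\Delta X$ for the increments. We claim that eventually
\begin{equation}\label{desc}
\Delta f\le-\tfrac78\,|\Delta x|^2/\Delta u+\tfrac18\,\Delta u.
\end{equation}
This is trivial if the piece is a point. Otherwise $\Delta X\to0$ by right-continuity, so $\Delta X$ is a tangent vector of the piece plus an error $o(|\Delta X|)$. By \eqref{deriv}, the tangent space does not contain $(0,1)$. Hence $|\Delta X|\le C|\Delta x|$. Applying \eqref{deriv} to that tangent vector gives
\[
|\Delta x|^2+\Delta f\,\Delta u=o\big(|\Delta x|\Delta u+|\Delta x|^2\big).
\]
Divide by $\Delta u$ and use $2|\Delta x|\le\Delta u+|\Delta x|^2/\Delta u$ to get \eqref{desc}.

\emph{Step 5: global descent.} Define
\[
\Phi(u)=f(u)+\tfrac78\big(2\ip{x(1)}{x(u)}-|x(1)|^2u\big)-\tfrac18u.
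\]
Since $2\ip{x(1)}{\Delta x}-|x(1)|^2\Delta u\le|\Delta x|^2/\Delta u$, inequality \eqref{desc} implies $\Delta\Phi\le0$.

Suppose that $\Phi(u^*)>\Phi(0)$ for some $u^*<1$. For each $h\in(\Phi(0),\Phi(u^*))$, let $u_h=\inf\{u:\Phi(u)\ge h\}$. Right-continuity and \eqref{b4} give $\Phi(u_h)=h$, so $u_h$ is strictly increasing in $h$. For uncountably many $h$, the points $X(u_h)$ lie in the same piece. An uncountable set of real numbers contains a point that is a limit of the set from the right. At such a time, $\Delta\Phi>0$ along a sequence within one piece, contradicting Step 4.

Thus $\Phi(u)\le\Phi(0)\le0$ for all $u<1$. Letting $u\uparrow1$ and using \eqref{b4}, we get $\hat f(1)+\frac78|x(1)|^2\le\frac18$. Since $|x(1)|\le1$, this gives $\hat f(1)+|x(1)|^2\le\frac14$, which contradicts \eqref{b2}.
\end{proof}

\subsection{A Criterion for Convergence to a Point}

For a forced path on $[0,\infty)$, put $R(T)=\sup_{T\le u\le u'\le u+1}|x(u')-x(u)|$.

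\begin{theorem}\label{th:conv}
There is $\rho>0$, depending only on $F$ and $U$, with the following property. Let $1/2<1/p<H\le1$, $\sigma>1$ and $\varepsilon_0>0$. Suppose that, for all large $T$ and all $I=[u,u']\subset[T,2T]$ with $\pv{x}{I}\le1$,
\[
|w(u')-w(u)|\le\eta(T)|I|^H+\kappa(T)\pv{x}{I},
\]
where $\kappa(T)\to0$ and
\[
\eta(T)^2T^{2H-1}\le C\big(T^{-\sigma}+T^{-\varepsilon_0}R(T/2)^2\big).
\]
Then $x(u)$ converges to a stationary point $x_\infty$. With $\bar\sigma=\min\{\sigma,1+\rho\}$,
\[
|F(x(u))-F(x_\infty)|=O(u^{-\bar\sigma}),\qquad|x(u)-x_\infty|^2=O(u^{1-\bar\sigma}).
\]
\end{theorem}

\begin{proof}
Let $c=\liminf_{u\to\infty}F(x(u))$ and $f=F(x)-c$. Take $d$, $h_0$ and $V_h$ from Lemma \ref{lem:level}, and for now define $\rho$ by $1+\rho=1/(1-2d)$. Set
\[
N(T)=\sup_{u\ge T}|f(u)|+R(T)^2,\qquad e(T)=C_1\big(T^{-\sigma}+T^{-\varepsilon_0}N(T/2)\big).
\]
The function $N$ is bounded and nonincreasing, so $e(T)$ decreases to zero.

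Let $C_1$ be a large constant, let $T$ be large, and let $I\subset[T,2T]$. The hypothesis, Theorem \ref{th:diss} and Lemma \ref{lem:var} give two facts.
\begin{enumerate}
\item[(a)] If $\pv{x}{I}\le1$, then $f$ rises by at most $e(T)$ between any two times of $I$, and $\pv{w}{I}^2\le|I|e(T)+\pv{x}{I}^2$.
\item[(b)] In all cases, $\min\{1,\pv{x}{I}^2\}\le C|I|(\osc_If+e(T))$.
\end{enumerate}
For (b), use the longest initial subinterval on which the $p$-variation is at most $1$. The $p$-variation of a Lipschitz path is continuous in the endpoint.

\emph{Bands.} For a small constant $b\in(0,1/2)$, put
\[
\mathcal B_h=[h-b|h|,\,h+b|h|],\qquad h(T)=\max\{2e(T)/b,\ T^{-1-\rho}\}.
\]
Let $h(T)\le|h|\le h_0$, and suppose $f$ stays in $\mathcal B_h$ on an interval $I\subset[T,\infty)$. We claim that
\begin{equation}\label{band}
|I|<|h|^{2d-1}\qquad\text{and}\qquad f\text{ rises by at most }b|h|/2\text{ within }I.
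\end{equation}
Since $h(\cdot)$ is nonincreasing, we may assume that $I$ starts at $T$. Suppose first that $|I|\le|h|^{2d-1}$. Then $I\subset[T,2T]$, and the right side of (b) is at most $Cb|h|^{2d}$, which is less than $1$ for small $b$. So (a) applies. It bounds the rise as claimed, and it gives
\[
\pv{x}{I}+\pv{w}{I}\le C\sqrt b\,|h|^d.
\]
For small $b$, the function $\ip{\nabla F(x)}{V_h(x)}$ has constant sign and modulus at least $|h|/2$ on $I$. By \eqref{test} and (R1),
\[
\tfrac12|h||I|\le C\big(|h|^d+\pv{x}{I}\big)\big(\pv{x}{I}+\pv{w}{I}\big)\le C\sqrt b\,|h|^{2d}.
\]
If $b$ is small enough, this excludes $|I|=|h|^{2d-1}$, and hence also every longer interval. This proves \eqref{band}.

\emph{Convergence of the values.} By \eqref{band}, each fixed band with $0<|h|\le h_0$ is eventually never crossed upward. Since $\liminf f=0$, it follows that $f\to0$. For large $T$ we also have $f\ge-2h(T)$ on $[T,\infty)$, since otherwise $f$ would cross $\mathcal B_{-h(T)}$ upward on its way to zero.

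For the upper bound, suppose that $f\le h$ at some time after $T$, where $h(T)\le h\le h_0$. By \eqref{band}, $f<(1+b)h$ from then on, and $f\le(1-b)h$ at some moment within a further time $h^{2d-1}$. For large $T$ we have $f(T)\le h_0$. Apply this observation successively at the levels $(1-b)^jh_0$ that exceed $Lh(T)$, where $L\ge1$. The total time is at most
\[
C(Lh(T))^{2d-1}\le CL^{2d-1}T\le T
\]
when $L$ is a large constant. So $f\le2Lh(T)$ on $[2T,\infty)$.

Applying (b) to unit intervals now gives $R(2T)^2\le Ch(T)$. Altogether,
\[
N(2T)\le C\big(T^{-\bar\sigma}+T^{-\varepsilon_0}N(T/2)\big).
\]
Thus $N(T)=O(T^{-k})$ implies $N(T)=O(T^{-\min\{\bar\sigma,\,k+\varepsilon_0\}})$. Starting from $k=0$, we reach $N(T)+e(T)=O(T^{-\bar\sigma})$ in finitely many steps.

\emph{Convergence of the path.} Since $\bar\sigma>1$, (b) gives $\pv{x}{[T,2T]}^2=O(T^{1-\bar\sigma})$. Summing over the intervals $[2^jT,2^{j+1}T]$ shows that $x$ converges, at the stated rate.

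For $y\in U$, the definition of the normal cone gives
\[
\int_T^{T+1}\ip{\nabla F(x)}{y-x}\,du\ge\int_T^{T+1}\ip{y-x}{dw-dx}.
\]
The right side tends to zero by (a), (b) and (R1). Hence $\ip{\nabla F(x_\infty)}{y-x_\infty}\ge0$, and $x_\infty$ is stationary.

Finally, $c=F(x_\infty)$ is one of finitely many stationary values. The least of the corresponding exponents $\rho$ depends only on $F$ and $U$.
\end{proof}

\end{document}
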